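\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Fair Correlation Clustering with Individual Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair correlation clustering, the input is a complete graph on $n$ vertices with positive and negative edges. Each vertex has one color, and every cluster must contain the colors in their global proportions. We ask whether this requirement on groups can be met while every individual is protected. Each vertex has its own budget of disagreements, some fair clustering is promised to respect all budgets, and the goal is an exactly fair clustering that exceeds no budget by more than a factor $\rho$. Without fairness, $\rho=5$ is known.

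For any number of colors and any proportions, we obtain $\rho=O(\log\log\log n)$ in expected polynomial time. This is nearly optimal: $\rho=\Omega(\log\log\log n/\log\log\log\log n)$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, and no constant is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A constant is possible when the number of colors or of distinct budgets is bounded.

We also consider the variant in which the ratio of one fixed color to each other color may vary in a range. With unboundedly many colors and all ranges equal to $[1:2,\,1:1]$, even $\rho=n^{1-\varepsilon}$ is NP-hard.
\end{abstract}

\section{Introduction}

When the output of a clustering algorithm is used to make decisions about people, two kinds of unfairness can arise. A demographic group may be concentrated in a few clusters, or a particular person may be placed in a cluster that suits them very badly. Chierichetti, Kumar, Lattanzi and Vassilvitskii~\cite{CKLV} addressed the first concern by requiring balanced representation in every cluster. Balance is achieved by moving people between clusters, so it can aggravate the second concern. It is therefore important to know whether one algorithm can address both.

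We study this question for correlation clustering~\cite{BBC}. Every pair of vertices is marked as similar (positive) or dissimilar (negative). A disagreement is a positive pair that is separated or a negative pair that is kept together. Each concern has been studied in this model. For individuals, Puleo and Milenkovic~\cite{PM} proposed to bound the disagreements at each vertex. The rounding of Kalhan, Makarychev and Zhou~\cite{KMZ} gives a very strong guarantee of this kind: if each vertex is given an arbitrary budget, and some clustering respects all budgets, then one can efficiently find a clustering that respects them up to a factor $5$. For groups, Ahmadi, Galhotra, Saha and Schwartz~\cite{AGSS} and Ahmadian, Epasto, Kumar and Mahdian~\cite{AEKM} introduced fair correlation clustering and bounded the total number of disagreements. The paper~\cite{AGSS} allows no violation of fairness, and it considers two variants. The first prescribes the proportions of the colors exactly, and the second allows the ratios to vary in a range.

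In this paper we determine what happens to the guarantee for individual budgets in these two variants. With exact proportions it almost survives: the loss is triple-logarithmic in the number of vertices, and a loss of nearly this size is unavoidable. With ranges, the loss is nearly linear.

\subsection{Contributions \& Roadmap}

Throughout, the graph is complete and unweighted, it has $n$ vertices, and each vertex has exactly one of $k$ colors. A clustering is \emph{fair} if each cluster has the same color proportions as the whole graph. Nonnegative integer budgets $(b_v)$ are \emph{feasible} if some fair clustering has at most $b_v$ disagreements at every vertex $v$. A \emph{$\rho$-approximation} takes feasible budgets and returns a fair clustering with at most $\rho b_v$ disagreements at every $v$. We write $h$ for the number of distinct budget values.

Our main algorithm is in Section~\ref{sec:general}.

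\begin{theorem}\label{thm:main}
For any number of colors and any proportions, there is a randomized $O(\log\log\log n)$-approximation that runs in expected polynomial time. Its ratio is also $O(\log\log h)$.
\end{theorem}

Section~\ref{sec:warmup} contains the reduction behind this algorithm. As a warm-up, it also proves the following bound, which gives a constant ratio when $k$ or $h$ is bounded.

\begin{theorem}\label{thm:warmup}
Given feasible budgets, a deterministic polynomial-time algorithm finds a fair clustering with at most $35b_v+2\min\{k,h+2\}$ disagreements at every vertex $v$, and with none at $v$ if $b_v=0$.
\end{theorem}

After rounding the budgets up to powers of two, Theorem~\ref{thm:warmup} gives $70b_v+O(\log n)$ on every feasible instance. The difficult instances therefore have many colors, many scales of budgets, and some small budgets. In Section~\ref{sec:hardness} we show that on such instances Theorem~\ref{thm:main} is optimal up to a factor $O(\log\log\log\log n)$.

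\begin{theorem}\label{thm:hardness}
The following hold when $k$ is part of the input, even if all colors have the same size and the positive edges form disjoint cliques.
\begin{itemize}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has a constant ratio.
\item[(b)] There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no such algorithm has ratio $c\log\log\log n/\log\log\log\log n$.
\end{itemize}
\end{theorem}

Since the ratio without fairness is at most $5$, exact proportionality changes the approximability of the problem by more than any constant.

In Section~\ref{sec:ranges} we turn to the second variant of~\cite{AGSS}. There a cluster is fair if, for every $i\ge2$, the ratio of color $1$ to color $i$ lies between $1:q_i$ and $1:p_i$.

\begin{theorem}\label{thm:ranges}
In the second variant, with $k$ part of the input, an $n^{1-\varepsilon}$-approximation is NP-hard for every fixed $\varepsilon>0$. This holds even if $p_i=1$ and $q_i=2$ for all $i\geq2$.
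\end{theorem}

The triple logarithm arises as follows. Suppose that a large cluster lacks a red vertex. Only a vertex with a large budget can be moved there. Removing that vertex from a smaller cluster leaves a new hole, which can be filled by a red vertex with a smaller budget, and so on. Each color thus needs chains of replacements through $L=O(\log n)$ scales. The chains of different colors compete, because every replacement disturbs the vertices that stay in the cluster. We model this as covering $L$ positions by intervals under shared capacities, and we round the natural LP with loss $O(\log\log L)$. The lower bound runs the same correspondence backwards.

\section{Related Work}

Correlation clustering was introduced by Bansal, Blum and Chawla~\cite{BBC}. Guarantees for individual vertices were developed in~\cite{PM,CGS,KMZ}. Davies, Moseley and Newman~\cite{DMN} found one clustering that is within a constant factor of optimal for all $\ell_p$ norms of the disagreements, and Cao, Li and Ye~\cite{CLY} extended this to all monotone symmetric norms. These works have no color constraints.

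For the total number of disagreements under fairness, \cite{AGSS} gives ratio $O(k^2\max_i p_i^2)$ for proportions $1:p_2:\dots:p_k$. Ahmadian and Negahbani~\cite{AN} treat more general constraints but allow violations. Chakraborty et al.~\cite{CCDNN,CCDN} first cluster without constraints and then repair the result. They obtain a constant ratio for two colors and $O(k^{3.81})$ for $k$ colors. We also cluster first and repair afterwards. Vakilian~\cite{V} repairs metric clusterings, and as in our reduction describes the target composition of a cluster by one integer. These repairs bound an aggregate cost. The closest earlier work on our question is by Friggstad and Mousavi~\cite{FM}, who give a constant ratio for the maximum number of disagreements at a vertex, for two colors in ratio $1:1$. In our terms this has $k=2$ and $h=1$. We know of no earlier bound for arbitrary budgets under exact fairness.

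Our rounding uses three known ideas: the iterated rounding of Beck and Fiala~\cite{BF}, Beck's method of leaving only small components after a random step~\cite{Beck}, and a doubling argument of the kind used for online assignment by Azar, Naor and Rom~\cite{ANR}. The nested decomposition of the intervals is what lets us combine them. For comparison, general rounding of flows along paths of length $L$ loses $O(\log L/\log\log L)$~\cite{LLRS}. Our hardness proof descends through nested intervals, in the spirit of Chuzhoy and Naor~\cite{CN}. It starts from a quantitative version of the hardness of balanced hypergraph coloring due to Guruswami and Lee~\cite{GL}. We need explicit parameters, so we analyze a variant of their test in the Appendix.

\section{Preliminaries}

Let $V_1,\dots,V_k$ be the color classes, and write $|V_1|:\dots:|V_k|=p_1:\dots:p_k$ in lowest terms. A set is fair exactly when, for some integer $t$, it has $tp_i$ vertices of each color $i$. A \emph{fairlet}~\cite{CKLV} is a fair set with $t=1$, and its size is $P=\sum_ip_i$. Every fair set splits into fairlets, and the complement of a fair set is fair. Logarithms are binary, and iterated logarithms in asymptotic bounds are taken to be at least $1$.

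Let $N(v)$ consist of $v$ and its positive neighbors. For a clustering $\cF$, let $\cF(v)$ be the cluster of $v$. The number of disagreements at $v$ is
\[
\dis_\cF(v)=|N(v)\sd\cF(v)|.
\]
A $\rho$-approximation for budgets also approximates $\min_\cF\max_v w_v\dis_\cF(v)$ within $\rho$, for any positive weights $w_v$. It suffices to try the budgets $\lfloor\theta/w_v\rfloor$ for each of the at most $n^2$ possible optimal values $\theta$.

\begin{fact}[\cite{KMZ}]\label{fact:kmz}
Given a pseudometric $y$ on $V$ with values in $[0,1]$, one can find in deterministic polynomial time a clustering $\cD$ such that, for every $v$,
\[
\dis_\cD(v)\le5\Big(\sum_{u\in N(v)}y_{uv}+\sum_{u\notin N(v)}(1-y_{uv})\Big).
\]
\end{fact}

For feasible budgets, linear programming finds a $y$ for which each expression in parentheses is at most $b_v$. We thus obtain a clustering $\cD$, not necessarily fair, with $\dis_\cD(v)\le5b_v$ for all $v$.

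\begin{fact}[\cite{MT}]\label{fact:lll}
Consider finitely many events, each determined by some of a family of independent variables. Suppose that each event has probability at most $p$ and shares variables with at most $d$ events, itself included. If $epd\le1$, then resampling finds an outcome avoiding all events, and the expected number of resamplings is linear in the number of events.
\end{fact}

\paragraph{A covering problem.}
There are \emph{positions} $1,\dots,L$ and a set of \emph{machines}. Machine $j$ has a start $s_j$ and a positive integer capacity $c_j$. Each \emph{item} has a color, belongs to one machine $j$, and is an interval of positions with left endpoint $s_j$. For each color $i$ and position $\ell$ there is an integer \emph{demand} $d_i(\ell)$.

A \emph{cover} is a set of items in which, for all $i$ and $\ell$, at least $d_i(\ell)$ items of color $i$ contain $\ell$. Its \emph{load} on a machine is the number of its items on that machine. For weighted intervals, the \emph{coverage} of $\ell$ is the total weight of those containing $\ell$. A \emph{fractional cover} gives the items weights $x_v\in[0,1]$ so that color $i$ has coverage at least $d_i(\ell)$ at each $\ell$, and machine $j$ has total weight at most $c_j$.

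\section{Warmup: Few Colors or Few Budgets}\label{sec:warmup}

\begin{algorithm}[t]
\caption{Fair clustering with individual budgets}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $\cD$ with $\dis_\cD(v)\le5b_v$ for all $v$.
\STATE Compute $t_S$ for each rigid cluster $S$, and build the covering instance.
\STATE Find a fractional cover by linear programming and round it to a cover $X$.
\STATE Release the vertices of $X$ and all vertices of the non-rigid clusters.
\STATE While a rigid $S$ retains more than $t_Sp_i$ vertices of a color $i$, release a movable one.
\STATE Fill each rigid $S$ up to $t_Sp_i$ vertices of each color $i$, using released vertices $v$ with $e_v\ge\lambda_S$.
\STATE Split the remaining released vertices into fairlets.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} repairs $\cD$ by solving a covering problem. We first define its terms. Fix a fair clustering $\cF^*$ that respects the budgets, and put $B_v=6b_v$. By the triangle inequality,
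\begin{equation}\label{eq:close}
|\cD(v)\sd\cF^*(v)|\le B_v.
\end{equation}
A vertex $v$ is \emph{movable} if $2B_v\ge|\cD(v)|$, and \emph{pinned} otherwise. A cluster $S\in\cD$ is \emph{rigid} if it has a pinned vertex. For rigid $S$, let $c_S=\min_{v\in S}B_v$, so that $c_S<|S|/2$. Let $t_S$ be the least integer $t$ such that
\begin{equation}\label{eq:t}
\sum_i\big|tp_i-|S\cap V_i|\big|\le c_S
\quad\text{and $S$ has at most $tp_i$ pinned vertices of each color $i$.}
\end{equation}

Let $\beta_1<\dots<\beta_h$ be the distinct values of $B_v$, and define $e_v$ by $B_v=\beta_{e_v}$. The \emph{level} of a rigid cluster is $\lambda_S=1+|\{j:2\beta_j<|S|\}|$. Thus $2B_v\ge|S|$ if and only if $e_v\ge\lambda_S$.

The covering instance has $L=h+1$ positions. Each rigid $S$ with $c_S>0$ is a machine with capacity $c_S$. Each movable vertex $v$ of such an $S$ is an item with interval $[\lambda_S+1,e_v]$, and empty intervals are omitted. With $Z$ the union of the non-rigid clusters, the demands are
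\[
d_i(\ell)=\sum_{S\text{ rigid},\ \lambda_S\ge\ell}\big(t_Sp_i-|S\cap V_i|\big)-|\{v\in Z\cap V_i:e_v\ge\ell\}|.
\]

\begin{lemma}\label{lem:feasible}
Each $t_S$ exists, and there is a cover with load at most $c_S$ on each machine $S$.
\end{lemma}

\begin{proof}
For rigid $S$, let $S^*$ be the cluster of $\cF^*$ containing a vertex of $S$ of minimum budget. By~\eqref{eq:close}, $|S\sd S^*|\le c_S<|S|/2$. Hence $S\cap S^*$ is a strict majority of both $S$ and $S^*$, and the sets $S^*$ are distinct. If $v\in S\sd S^*$, then $S\cap S^*\subseteq\cD(v)\sd\cF^*(v)$. Therefore
\begin{equation}\label{eq:touch}
2B_v\ge|S|\qquad\text{for all }v\in S\sd S^*.
\end{equation}
In particular, $S^*$ contains all pinned vertices of $S$. So $t=|S^*|/P$ satisfies~\eqref{eq:t}, and $t_Sp_i\le|S^*\cap V_i|$ for all $i$.

Let $X^*$ be the union of the sets $S\setminus S^*$. Its vertices are movable, and at most $c_S$ of them lie in $S$. Fix $i$ and $\ell$. Let $Y$ be the union of the rigid clusters of level at least $\ell$, and let $Y^*$ be the union of the corresponding sets $S^*$. The sum in the definition of $d_i(\ell)$ is at most $|(Y^*\setminus Y)\cap V_i|$. Every $v\in Y^*\setminus Y$ has $e_v\ge\ell$ by~\eqref{eq:touch}. Such a vertex either lies in $Z$, or lies in $X^*$ and in a rigid cluster of level below $\ell$. In the second case it is an item containing $\ell$. Thus the items in $X^*$ meet the demand.
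\end{proof}

\subsection{Analysis}

\begin{lemma}\label{lem:repair}
For any cover $X$, lines 4--7 produce a fair clustering $\cF$. A released vertex has $\dis_\cF(v)\le35b_v$. An unreleased vertex of a rigid cluster $S$ has $\dis_\cF(v)\le11b_v+2|X\cap S|$.
\end{lemma}

\begin{proof}
Line 5 can be carried out by the second condition of~\eqref{eq:t}. Fix $i$ and $\ell$, and let $a$ be the number of vertices of color $i$ released from rigid clusters of level at least $\ell$. These clusters need
\[
a+\sum_{\lambda_S\ge\ell}\big(t_Sp_i-|S\cap V_i|\big)
\]
vertices of color $i$. The $a$ released vertices are movable, so they have $e_v\ge\ell$. Because $X$ is a cover, $Z$ and the clusters of lower level supply enough further released vertices of color $i$ with $e_v\ge\ell$. Line 6 therefore succeeds if we fill the clusters in order of decreasing level. The filled clusters are fair, so the remaining vertices form a fair set and line 7 succeeds.

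Since $\dis_\cF(v)\le5b_v+|\cD(v)\sd\cF(v)|$, it remains to bound the last term.

\textbf{Case 1:} $v$ is released. Then $|\cD(v)|\le2B_v$. If $v$ fills a rigid cluster $S$, then $|\cF(v)|\le|S|+c_S\le3B_v$. If $v$ is placed in a fairlet, then $|\cF(v)|=P\le|\cF^*(v)|\le3B_v$ by~\eqref{eq:close}. In both cases $|\cD(v)\sd\cF(v)|\le5B_v=30b_v$.

\textbf{Case 2:} $v\in S$ is not released. Let $\delta^+$ and $\delta^-$ be the total surplus and the total deficit of $S$ relative to the counts $t_Sp_i$, so that $\delta^++\delta^-\le c_S$. At most $|X\cap S|+\delta^+$ vertices are released from $S$, and hence at most $|X\cap S|+\delta^-$ are added. So $|S\sd\cF(v)|\le2|X\cap S|+c_S$, and $c_S\le6b_v$.
\end{proof}

\begin{lemma}\label{lem:additive}
A fractional cover can be rounded in polynomial time to a cover with load at most $c_j+\min\{k,L+1\}$ on each machine $j$.
\end{lemma}

\begin{proof}
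The items of one color on one machine are nested. Shift their weight toward the longest ones until at most one weight is fractional, and round that one up. This gives load at most $c_j+k$.

For the other bound, consider the polytope defined by the demands of color $i$ and by $0\le x\le1$. It is integral, since interval matrices are totally unimodular. If color $i$ has $f_i>0$ fractional weights, then the minimal face containing the current point has dimension at least $\max\{1,f_i-L\}\ge f_i/(L+1)$. Fewer than $\sum_if_i/(L+1)$ machines have more than $L+1$ fractional items. We can therefore move inside the product of these faces, keeping the totals of those machines fixed, until the dimension drops. Repeat until the point is integral. The total of a machine changes only after it has at most $L+1$ fractional items, so it grows by at most $L+1$.
\end{proof}

Lemmas~\ref{lem:feasible}--\ref{lem:additive} give the bound in Theorem~\ref{thm:warmup}. If $b_v=0$, then $v$ is pinned and its cluster contains no items, so $\dis_\cF(v)=0$. This proves Theorem~\ref{thm:warmup}.

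\section{Generalization}

We now remove the restrictions on $k$ and $h$, and then prove the two hardness results.

\subsection{Arbitrary Colors and Budgets}\label{sec:general}

Only the rounding in line 3 of Algorithm~\ref{alg:main} changes.

\begin{lemma}\label{lem:round}
A fractional cover can be rounded to a cover with load $O(\log\log L)\cdot c_j$ on each machine $j$. The expected time is polynomial in the size of the instance and in $L^{O(\log\log L)}$.
\end{lemma}

To deduce Theorem~\ref{thm:main}, cap the budgets at $n$ and round the positive ones up to powers of two. This keeps them feasible, does not increase $h$, and makes $L=O(\log n)$. Then apply Lemmas~\ref{lem:feasible}, \ref{lem:round} and~\ref{lem:repair}, using $c_S\le6b_v$ for $v\in S$.

The rest of this subsection proves Lemma~\ref{lem:round}. Assume $L\ge2$ and set
\[
\Lambda=\lceil\log L\rceil+1,\qquad K=512R,\qquad\phi=64K\Lambda^2,\qquad\Delta=16\Lambda^2\phi^2,
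\]
where $R$ is the least positive integer with $2^R\ge64\Delta^2$. Since $\Delta$ is a polynomial in $R$ and $\Lambda$, we have $R=O(\log\Lambda)=O(\log\log L)$. The cover is the union of the items selected in the steps below, and each step adds load $O(Rc_j)$ to machine $j$. We use the following lemma twice.

\begin{lemma}\label{lem:grid}
Suppose that intervals with nonnegative weights are partitioned into machines, and separately into classes. For any integer $m\ge1$, we can efficiently round each weight up or down to a multiple of $1/m$ so that each machine total changes by at most $1/m$, and the coverage of each position by each class changes by at most $4\Lambda^2/m$.
\end{lemma}

\begin{proof}
By scaling, assume $m=1$. Write each interval as a disjoint union of at most $2\Lambda$ dyadic intervals. For each class and dyadic interval $J$, form a row consisting of the intervals of that class that use $J$.

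Suppose that $f>0$ weights are not integers. Fewer than $f/2$ rows contain more than $4\Lambda$ of them, and at most $f/2$ machines contain two or more. So we can change these $f$ weights, preserving the totals of all such rows and machines, until one more weight is an integer. Repeat. In the end a machine total has changed by at most $1$, and a row total by at most $4\Lambda$. Each coverage is the sum of $\Lambda$ row totals.
\end{proof}

\paragraph{Step 1: heavy items and large demands.}
Select all items with $x_v\ge1/(4K)$, remove them, and reduce the demands accordingly. This adds load at most $4Kc_j$, and the remaining weights meet the remaining demands.

Next apply Lemma~\ref{lem:grid} to the weights $2x$, with $m=1$ and the colors as classes, and select the items rounded to $1$. This adds load at most $2c_j+1$ and satisfies every demand $d\ge4\Lambda^2$, since $2d-4\Lambda^2\ge d$. From now on we consider only the demands with $1\le d<4\Lambda^2$, and we return to the weights $x_v<1/(4K)$.

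\paragraph{Step 2: groups and tokens.}
A \emph{group} $a$ consists of a color $i$ and a number $r_a\in\{1,4,16,\dots\}$ with $r_a<16\Lambda^2$. Its positions are those whose remaining demand satisfies $r_a/4<d_i(\ell)\le r_a$.

For each color, process its groups by increasing $r_a$. Give $a$ a coordinatewise minimal part of the unused weight of its color that has coverage at least $r_a/8$ on the positions of $a$. By minimality, every item with positive weight in this part contains a position of $a$ with coverage exactly $r_a/8$. If the item contains $\ell$, it contains the nearest such position to the left or to the right of $\ell$. So the part has coverage at most $r_a/4$ everywhere. It follows that the earlier groups use at most $r_a/12$ at any position. At least $r_a/4-r_a/12\ge r_a/8$ is thus available on the positions of $a$, as required.

Call the share of an item given to a group a \emph{token}. Apply Lemma~\ref{lem:grid} to the tokens, with $m=\phi$ and the groups as classes, and drop the tokens of weight zero. The new weights $z_v$ have these properties:
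\begin{itemize}
\item Each weight lies in $[1/\phi,1/(2K)]$, and machine $j$ has total weight at most $2c_j$.
\item Group $a$ has coverage at least $r_a/16$ on its positions, and at most $r_a$ everywhere.
\end{itemize}
Tokens of one group come from distinct items. It is therefore enough to select, for each position of each group $a$, at least $r_a$ tokens of $a$ that contain it.

\paragraph{Step 3: nested cells.}
Fix a group $a$. Put $w_0=r_a/128$, and $w_t=r_a/(128R)$ for $1\le t\le R$. Initially all its positions and tokens are \emph{live}. We run stages $t=0,\dots,R$.

In stage $t$, cover the live positions by disjoint intervals, called \emph{cells}, from left to right. A cell $I=[f,g]$ begins at the first live position $f$ that is not yet in a cell. It ends at the last live position $g$ for which the live tokens containing $[f,g]$ weigh at least $w_t$. Let $A(I)$ be the set of these tokens.

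The \emph{left fan} of $I$ consists of the live tokens that contain $f$ and no live position beyond $g$. The \emph{right fan} consists of the live tokens that contain $g$ but not $f$. A live position in $I$ is \emph{settled} if one of these two fans gives it coverage at least $w_t$.

The live tokens that contain an endpoint of a cell are the \emph{stage-$t$ tokens}. They include $A(I)$ and both fans of every cell $I$. At the end of the stage we remove the stage-$t$ tokens, the tokens that meet no cell, and the settled positions.

\begin{lemma}\label{lem:cells}
The cells are well defined in all stages. For $t\ge1$, every stage-$t$ token and every stage-$t$ cell lies inside one stage-$(t-1)$ cell of its group.
\end{lemma}

\begin{proof}
Let $\ell\in I=[f,g]$ be a live position that is not settled in stage $t$. A removed token that contains $\ell$ contains $f$ or $g$. It therefore lies in one of the fans, or it contains both $f$ and the next live position after $g$. Each of these three kinds contributes less than $w_t$ at $\ell$, the third by the choice of $g$. Hence, at the start of any stage $t\le R$, every live position has live coverage at least
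\[
r_a/16-3(w_0+Rw_1)=r_a/64\ge w_t.
\]
So the cells exist. A token that survives a stage meets a cell but contains neither of its endpoints, and thus lies inside it. Each cell of the next stage lies inside such a token.
\end{proof}

We call the stage-$(t-1)$ cell that contains a stage-$t$ cell its \emph{parent}.

\paragraph{Step 4: settled positions.}
For each left fan that settles some position, take the rightmost position it settles. The tokens of the fan that contain this position form a \emph{bundle}. Do the same for right fans, using the leftmost position. Every token of a bundle contains all positions settled by its fan. A bundle of group $a$ weighs at least $r_a/(128R)$, and a token lies in at most two bundles.

Let each bundle of group $a$ send $r_a$ units of flow to the machines, through its tokens and in proportion to their weights. The flow from one bundle through token $v$ is at most $128Rz_v\le1$, and machine $j$ receives at most $512Rc_j$. By integrality of flows, we can select $r_a$ distinct tokens from every bundle with load at most $512Rc_j$. This satisfies all settled positions.

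\paragraph{Step 5: the other positions.}
For each machine and each stage $t$, pack the stage-$t$ tokens on that machine, from all groups, into \emph{bins} of weight at most $1/K$. We can make all but one of these bins weigh at least $1/(2K)$. Machine $j$ then has at most $4Kc_j+R+1$ bins, and each bin holds at most $\phi$ tokens. We pick at most one token from each bin, so the added load is $O(Rc_j)$.

In stage $0$, each bin independently picks its token $v$ with probability $Kz_v$, and picks nothing with the remaining probability. A stage-$0$ cell $I$ of group $a$ \emph{fails} if fewer than $r_a$ tokens of $A(I)$ are picked.

In stage $t\ge1$, we process the cells whose parents failed. All groups are handled together, in order of nonincreasing right endpoint. For a cell $I$ of group $a$, we pick tokens of $A(I)$ from unused bins as long as fewer than $r_a$ tokens of $A(I)$ have been picked so far. If we run out of such bins first, then $I$ \emph{fails}. Cells that are not processed do not fail.

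A position that is never settled lies in a cell of every stage. The first of these cells that does not fail supplies the $r_a$ tokens it needs. So it remains to ensure that no stage-$R$ cell fails.

For each position $\ell$, define a graph $G_\ell$ on the groups. Two groups are adjacent if some bin holds a token of each, and both tokens contain $\ell$. A group has at most $r_a\phi\le16\Lambda^2\phi$ tokens containing $\ell$, so $G_\ell$ has maximum degree at most $\Delta$. Say that a group \emph{fails at $(t,\ell)$} if it has a failed stage-$t$ cell containing $\ell$. For a set $U$ of groups, write $r(U)=\sum_{a\in U}r_a$.

The next lemma is where we use that all intervals on a machine have the same left endpoint.

\begin{lemma}\label{lem:double}
Let $t\ge1$, and let $U$ be a connected set in $G_\ell$ whose groups all fail at $(t,\ell)$. Then there is a connected set $U'\supseteq U$ whose groups all fail at $(t-1,\ell)$, with $r(U')\ge2r(U)$.
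\end{lemma}

\begin{proof}
If a token on machine $j$ is picked for a cell $[f,g]$, call $[s_j,g]$ its \emph{span}. The span is contained in the token.

We first show that a group $a$ picks at most $2r_a$ stage-$t$ tokens whose spans contain $\ell$. At most $r_a$ are picked for a cell containing $\ell$. The others are picked for cells entirely to the right of $\ell$. Consider the last of these, picked for a cell $I$. All the earlier ones extend from $\ell$ to at least the right end of $I$, so they belong to $A(I)$. There were thus fewer than $r_a$ of them.

Now consider the failed cells $I\ni\ell$ of the groups in $U$. Their sets $A(I)$ are disjoint and weigh at least $r(U)/(128R)$ in total. They therefore meet at least $4r(U)$ bins. Take a bin that meets $A(I)$, on machine $j$. It was used by the time $I$ failed, for a cell whose right endpoint is at least that of $I$. Also $s_j\le\ell$, because the bin holds a token containing $I$. So the span of the token picked from this bin contains $\ell$.

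The group of that token is equal or adjacent in $G_\ell$ to the group of $I$. By Lemma~\ref{lem:cells}, the token lies inside the parent of the cell it was picked for. That parent failed and contains $\ell$. Let $U'$ consist of $U$ and the groups of all these picked tokens. Then $U'$ is connected, its groups fail at $(t-1,\ell)$, and the count above gives $2r(U')\ge4r(U)$.
\end{proof}

If a stage-$R$ cell containing $\ell$ fails, then $R$ applications of Lemma~\ref{lem:double} give a connected set of at least $2^R/(16\Lambda^2)\ge\Lambda$ groups that fail at $(0,\ell)$. The next lemma excludes this and completes the proof of Lemma~\ref{lem:round}.

\begin{lemma}\label{lem:shatter}
The stage-$0$ picks can be chosen, within the time bound of Lemma~\ref{lem:round}, so that no $G_\ell$ has a connected set of $\Lambda$ groups that all fail at $(0,\ell)$.
\end{lemma}

\begin{proof}
Fix $\ell$ and a connected set $U$ of $\Lambda$ groups, each having a stage-$0$ cell $I$ that contains $\ell$. The bad event for $(\ell,U)$ is that all these cells fail. Let $Y$ be the number of picked tokens in the union of their sets $A(I)$. It is a sum of independent indicators, one for each bin, and $\E Y\ge Kr(U)/128=4Rr(U)$. The bad event has probability at most
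\[
\Pr[Y<r(U)]\le2^{r(U)}\,\E\,2^{-Y}\le2^{r(U)}e^{-2Rr(U)}\le2^{-R\Lambda}\le(64\Delta^2)^{-\Lambda}.
\]
The event depends on at most $\Lambda\cdot16\Lambda^2\phi$ bins, which hold at most $\Lambda\Delta$ tokens. In a graph of maximum degree $\Delta$, a vertex lies in at most $(e\Delta)^\Lambda$ connected sets of size $\Lambda$. So the event shares bins with at most
\[
\Lambda\Delta\cdot L\cdot(e\Delta)^\Lambda\le(4e\Delta^2)^\Lambda
\]
bad events. Since $e(4e/64)^\Lambda\le1$, Fact~\ref{fact:lll} applies. There are at most $L(e\Delta)^\Lambda=L^{O(\log\log L)}$ bad events per group, and we can list them all.
\end{proof}

\subsection{Ranges of Ratios}\label{sec:ranges}

We prove Theorem~\ref{thm:ranges} by a reduction from Set Cover. We are given sets $T_1,\dots,T_r$ whose union has $m$ elements, and an integer $1\le\kappa\le r$. Call color $1$ red, and use one further color for each element. Fix an integer $M\ge\kappa$.

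For each $T_j$, create a positive clique with $M$ red vertices, $M+1$ vertices of each color in $T_j$, and $M$ vertices of each other color. These vertices have budget $\kappa(m+1)$. Add $\kappa$ isolated red vertices and $\kappa-1$ isolated vertices of each other color, all with budget $n$. Every edge outside the cliques is negative.

\textbf{Case 1:} some $\kappa$ sets cover all elements. Add one isolated red vertex to each of their cliques. For each element, at most $\kappa-1$ of these cliques now lack a vertex of its color, and the isolated vertices supply them. Put the unused isolated vertices into any clique. Every cluster has at least $M$ red vertices and at most $M+\kappa\le2M$ vertices of each other color, so it is fair. All budgets are respected.

\textbf{Case 2:} a fair clustering exceeds no budget by more than a factor $\rho<M/(2\kappa)$. Then every vertex of a clique $S$ has fewer than $|S|/2$ disagreements. Hence $S$ lies in one cluster and is a strict majority of it. At most $\kappa$ cliques share a cluster with an isolated red vertex. Suppose that their sets miss an element $i$. Then every cluster needs at least as many isolated vertices of color $i$ as it has isolated red vertices. This requires $\kappa$ isolated vertices of color $i$, a contradiction. So at most $\kappa$ sets cover all elements.

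Finally, $n=O(rmM)$. Taking $M$ to be a large enough polynomial in $rm$ gives $M/(2\kappa)>n^{1-\varepsilon}$. This proves Theorem~\ref{thm:ranges}.

\subsection{Hardness}\label{sec:hardness}

We return to exact proportions. For an integer $D\ge2$, put
\[
\tau=(2D^4)^D,\qquad\alpha_t=2^{-(2D^4)^t}\quad(0\le t\le D).
\]
A \emph{matching} on a set $W$ is a family of disjoint $D^2$-element subsets, called \emph{blocks}. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:pcp}
A randomized reduction maps a 3SAT formula of size $N$, in time $N^{O(\tau)}2^{2^{O(\tau)}}$, to a set $W$ with $|W|\ge N$ and matchings $M_1,\dots,M_Q$ on $W$. Here $2\le Q\le2^{O(\tau)}$, and the following hold.
\begin{itemize}
\item[(a)] If the formula is satisfiable, some $\chi:W\to[D]$ takes each value at most $3D$ times on every block.
\item[(b)] Otherwise, with probability at least $2/3$, for every $0\le t<D$ and every $O\subseteq W$ with $|O|\ge\alpha_t|W|$, some matching has at least $\alpha_{t+1}|W|$ blocks inside $O$.
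\end{itemize}
\end{lemma}

\paragraph{Construction.}
The colors are the elements of $W$ and one extra color $0$, so $k=|W|+1$. Take a complete $Q$-ary tree of depth $D$, and number its $L=Q^D$ leaves from left to right. Each node corresponds to an interval $[s,e]$ of leaves. Set $\sigma_\ell=k(4D^2)^{\ell+1}$ for $0\le\ell\le L$. We create the following disjoint positive cliques, and all other edges are negative.
\begin{itemize}
\item Consider a node with interval $[s,e]$ that is the $q$th child of its parent. Extend $M_q$ to a partition of $W$ by adding singletons. For each part, create a fair clique of size $\sigma_{s-1}$, which we say has \emph{level} $s-1$. For each color in the part, one vertex of that color in the clique is a \emph{mover} and has budget $2\sigma_e$. The other vertices have budget $6D$. Thus each color in $W$ has exactly one mover at each non-root node.
\item Take a fair set of size $\sigma_L$ and detach one vertex of each color in $W$. The detached vertices are isolated and have budget $2\sigma_0$. The rest form the \emph{top clique}, which has level $L$ and whose vertices have budget $k$.
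\end{itemize}
Here fair means that all colors appear equally often, and the color classes of the whole graph have equal size.

\textbf{Case 1:} the formula is satisfiable. For each $i\in W$, list the nodes of depth $\chi(i)$ from left to right. The isolated vertex of color $i$ replaces the mover of color $i$ at the first node. That mover replaces the one at the second node, and so on. The last mover joins the top clique.

All resulting clusters are fair. A clique other than the top one undergoes at most $3D$ replacements, so the vertices that stay in it have at most $6D$ disagreements. The vertices of the top clique have fewer than $k$. A mover at $[s,e]$ leaves a clique of size $\sigma_{s-1}$ and enters a cluster of size $\sigma_e$. An isolated vertex enters a cluster of size $\sigma_0$. Hence the budgets are feasible.

\textbf{Case 2:} the property in Lemma~\ref{lem:pcp}(b) holds. Suppose that a fair clustering $\cF$ has $\dis_\cF(v)\le(D/7)b_v$ for all $v$.

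Every non-mover of a clique $S$ then has fewer than $D^2k\le|S|/2$ disagreements. So all non-movers of $S$ lie in one cluster $S^*$, and $S\cap S^*$ is a strict majority of both $S$ and $S^*$. In particular the clusters $S^*$ are distinct, and $S^*$ contains every vertex of color $0$ in $S$. Say that a mover of $S$ \emph{leaves} if it is not in $S^*$. At most $6D^2/7<D^2$ movers leave any clique.

We claim that for every $i\in W$ and every leaf $\ell$, a mover of color $i$ leaves at some node whose interval contains $\ell$. The cliques of level at least $\ell$ together have one more vertex of color $0$ than of color $i$. By fairness, one of their clusters $S^*$ contains a vertex $v$ of color $i$ that lies in none of these cliques. Then
\[
\dis_\cF(v)>|S|/2\ge\sigma_\ell/4=D^2\sigma_{\ell-1},
\]
so $b_v>2\sigma_{\ell-1}$. Hence $v$ is a mover at a node $[s,e]$ with $e\ge\ell$. Its clique has level $s-1<\ell$, and it leaves. This proves the claim.

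For a node of the tree, let $O$ be the set of colors in $W$ whose movers leave neither at this node nor at an ancestor. At the root, $O=W$. Suppose that $|O|\ge\alpha_t|W|$ at a node of depth $t<D$. Some $M_q$ has at least $\alpha_{t+1}|W|$ blocks inside $O$. At the $q$th child, each of these disjoint blocks contains a color whose mover does not leave. So that child has $|O|\ge\alpha_{t+1}|W|$. We reach a leaf with $O\ne\emptyset$, which contradicts the claim.

\paragraph{Parameters.}
The output of an algorithm can be checked, so a $(D/7)$-approximation decides satisfiability with bounded error. The instance has $N\le n\le N^{O(\tau)}2^{2^{O(D\tau)}}$ vertices. This is polynomial for constant $D$, which proves Theorem~\ref{thm:hardness}(a). For part (b), take
\[
D=\Big\lfloor\frac{\log\log\log N}{20\log\log\log\log N}\Big\rfloor.
\]
For large $N$ we have $D\tau\le\sqrt{\log\log N}$. Hence $n\le N^{O(\log\log N)}$ and $D=\Omega(\log\log\log n/\log\log\log\log n)$. This proves Theorem~\ref{thm:hardness}.

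\section{Conclusions}

On complete graphs, exact proportional representation is compatible with a guarantee for every individual, up to a factor $O(\log\log\log n)$. Under the stated complexity assumptions this factor cannot be made constant and is nearly optimal. With ranges of ratios and unboundedly many colors, no comparable guarantee is possible unless $\mathrm{P}=\mathrm{NP}$. Our bounds for exact proportions differ by a factor $O(\log\log\log\log n)$, which we have not been able to remove. The constants in Lemma~\ref{lem:round} are large, and on inputs of realistic size Theorem~\ref{thm:warmup} gives the better bound. It would be interesting to find a rounding with small constants, and to treat budgets that are shared by sets of vertices.

\begin{thebibliography}{99}
\small
\bibitem{AGSS} S.~Ahmadi, S.~Galhotra, B.~Saha and R.~Schwartz. Fair correlation clustering. arXiv:2002.03508, 2020.
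\bibitem{AEKM} S.~Ahmadian, A.~Epasto, R.~Kumar and M.~Mahdian. Fair correlation clustering. \emph{AISTATS}, 2020.
\bibitem{AN} S.~Ahmadian and M.~Negahbani. Improved approximation for fair correlation clustering. arXiv:2206.05050, 2022.
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 1998.
\bibitem{ANR} Y.~Azar, J.~Naor and R.~Rom. The competitiveness of on-line assignments. \emph{J. Algorithms}, 1995.
\bibitem{BBC} N.~Bansal, A.~Blum and S.~Chawla. Correlation clustering. \emph{Machine Learning}, 2004.
\bibitem{Beck} J.~Beck. An algorithmic approach to the Lov\'asz local lemma I. \emph{Random Structures \& Algorithms}, 1991.
\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 1981.
\bibitem{CLY} N.~Cao, S.~Li and J.~Ye. Simultaneously approximating all norms for massively parallel correlation clustering. arXiv:2410.09321, 2024.
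\bibitem{CCDNN} D.~Chakraborty, K.~Chatterjee, D.~Das, T.-L.~Nguyen and R.~Nobahari. Towards fair representation: clustering and consensus. \emph{COLT}, 2025.
\bibitem{CCDN} D.~Chakraborty, K.~Chatterjee, D.~Das and T.-L.~Nguyen. Generalizing fair clustering to multiple groups: algorithms and applications. \emph{AAAI}, 2026.
\bibitem{CGS} M.~Charikar, N.~Gupta and R.~Schwartz. Local guarantees in graph cuts and clustering. \emph{IPCO}, 2017.
\bibitem{CKLV} F.~Chierichetti, R.~Kumar, S.~Lattanzi and S.~Vassilvitskii. Fair clustering through fairlets. \emph{NeurIPS}, 2017.
\bibitem{CN} J.~Chuzhoy and J.~Naor. New hardness results for congestion minimization and machine scheduling. \emph{J. ACM}, 2006.
\bibitem{DMN} S.~Davies, B.~Moseley and H.~Newman. Simultaneously approximating all $\ell_p$-norms in correlation clustering. arXiv:2308.01534, 2023.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.
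\bibitem{FM} Z.~Friggstad and R.~Mousavi. Fair correlation clustering with global and local guarantees. \emph{WADS}, 2021.
\bibitem{GL} V.~Guruswami and E.~Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. \emph{Combinatorica}, 2018.
\bibitem{KMZ} S.~Kalhan, K.~Makarychev and T.~Zhou. Correlation clustering with local objectives. \emph{NeurIPS}, 2019.
\bibitem{LLRS} T.~Leighton, C.-J.~Lu, S.~Rao and A.~Srinivasan. New algorithmic aspects of the local lemma with applications to routing and partitioning. \emph{SIAM J. Comput.}, 2001.
\bibitem{MT} R.~Moser and G.~Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM}, 2010.
\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz and A.~Sen. On reverse hypercontractivity. \emph{Geometric and Functional Analysis}, 2013.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
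\bibitem{PM} G.~Puleo and O.~Milenkovic. Correlation clustering and biclustering with locally bounded errors. \emph{ICML}, 2016.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 1998.
\bibitem{V} A.~Vakilian. Tight approximations for pairwise fair clustering via scalar repair on tree embeddings. arXiv:2611.40409, 2026.
\end{thebibliography}

\appendix
\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{lem:pcp}}

We adapt the test of Guruswami and Lee~\cite{GL} and then sample a sparse set of its queries. Put $\eta=\alpha_D=2^{-\tau}$ and $\gamma=\eta/(3D^3)$. We use two published results.

\begin{fact}[\cite{ALMSS,Raz,Feige}]\label{fact:lc}
For $0<\delta<1/2$, a 3SAT formula of size $N$ can be mapped in time $N^{O(\log(1/\delta))}$ to the following data: a biregular bipartite graph with sides $A$ and $Y$, alphabets $\Sigma$ and $\Sigma'$ of size $(1/\delta)^{O(1)}$, and a map $\pi_{uy}:\Sigma\to\Sigma'$ for each edge. A labeling of $A$ by $\Sigma$ and of $Y$ by $\Sigma'$ satisfies $uy$ if $\pi_{uy}$ sends the label of $u$ to the label of $y$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $\delta$ fraction.
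\end{fact}

\begin{fact}[Reverse hypercontractivity~\cite{MOS}]\label{fact:rh}
On a finite product probability space, let $T$ be the averaging operator that resamples each factor independently with probability $\lambda\in(0,1)$. Every $\psi\ge0$ satisfies $\exp(\E\ln T\psi)\ge(\E\psi^\lambda)^{1/\lambda}$.
\end{fact}

We also use the orthogonal decomposition $\psi=\sum_{S\subseteq\Sigma}\psi^{=S}$ of a function on $[D]^\Sigma$, and the influences $\Inf_\sigma(\psi)=\sum_{S\ni\sigma}\|\psi^{=S}\|_2^2$; see~\cite[Chapter 8]{OD}.

\paragraph{The test.}
Apply Fact~\ref{fact:lc} with $\delta=\gamma^4$, and let $W_0=A\times[D]^\Sigma$. Generate a $D^2$-tuple of elements of $W_0$ as follows.
\begin{enumerate}
\item Choose a uniform $y\in Y$ and independent uniform neighbors $u_1,\dots,u_D$ of $y$.
\item Choose matrices $\nu^1,\dots,\nu^D\in\{0,1\}^{\Sigma'\times[D]}$. Each matrix on its own has independent entries that equal $1$ with probability $1/D^2$. Independently for each $\beta\in\Sigma'$, couple the matrices so that at most one of them has a nonzero row $\beta$. This is possible because a row is nonzero with probability at most $1/D$.
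\item Independently for each $g\in[D]$ and $\sigma\in\Sigma$, let $(f_{g,1}(\sigma),\dots,f_{g,D}(\sigma))$ be a uniform permutation of $[D]$. Resample one uniformly chosen entry. Then resample every entry $a$ with $\nu^g(\pi_{u_gy}(\sigma),a)=1$. Resampling means drawing a fresh uniform value from $[D]$.
\item Output the elements $(u_g,f_{g,a})$ for $g,a\in[D]$.
\end{enumerate}
Each output element is uniform on $W_0$. Moreover, each $f_{g,a}$ is uniform even after conditioning on the choices in steps 1 and 2.

\paragraph{Completeness.}
Given a labeling that satisfies all edges, let $\chi(u,f)$ be the value of $f$ at the label of $u$. The labels of $u_1,\dots,u_D$ project to a common $\beta$. For each $g$ such that row $\beta$ of $\nu^g$ is zero, each value of $\chi$ occurs at most twice among the elements $(u_g,f_{g,a})$. At most one $g$ is exceptional. So each value occurs at most $2(D-1)+D\le3D$ times in the tuple.

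\paragraph{Soundness.}
\begin{lemma}\label{lem:test}
Suppose that the formula is unsatisfiable. If $\psi:W_0\to[0,1]$ has mean $\alpha$, then
\[
\E\prod_{g,a}\psi(u_g,f_{g,a})\ge\alpha^{D^4}-\eta.
\]
\end{lemma}

\begin{proof}
Write $\psi_u=\psi(u,\cdot)$. For fixed $y$ and $\nu$, let $F_y(\nu)=\E\prod_{a=1}^D\psi_u(f_a)$. Here $u$ is a random neighbor of $y$, and $f_1,\dots,f_D$ are generated from $\nu$ as in step 3. Let $m_y=\E_\nu F_y(\nu)$. Given $y$ and the matrices, the choices for different $g$ are independent. The expectation in the lemma therefore equals
\begin{equation}\label{eq:accept}
\E\prod_gF_y(\nu^g)\ \ge\ \E_y m_y^D-D\,\E_{y,\nu}|F_y(\nu)-m_y|.
\end{equation}

\emph{The first term.} Fix an edge $uy$. View $[D]^\Sigma$ as a product with one factor for each fiber of $\pi_{uy}$. Let $f'_a$ be the value of $f_a$ before the resampling prescribed by $\nu$. Averaging over $\nu$ applies the operator $T$ of Fact~\ref{fact:rh}, with $\lambda=1/D^2$, independently to each $f'_a$. Each $f'_a$ is uniform, so Jensen's inequality gives
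\[
\E\prod_a(T\psi_u)(f'_a)\ge\exp(D\,\E\ln T\psi_u)\ge(\E\psi_u^\lambda)^{D^3}\ge(\E\psi_u)^{D^3}.
\]
By convexity and regularity, $\E_ym_y^D\ge\alpha^{D^4}$.

\emph{Smoothing.} Let $\tilde\psi_u=\sum_S(1-\gamma)^{|S|}\psi_u^{=S}$. This function takes values in $[0,1]$, and $\sum_\sigma\Inf_\sigma(\tilde\psi_u)\le1/\gamma$. Define $\tilde F_y$ using $\tilde\psi_u$ in place of $\psi_u$. We claim that $|F_y(\nu)-\tilde F_y(\nu)|\le D^2\gamma$ for all $y$ and $\nu$.

Fix $u$, and replace the $D$ factors one at a time. When replacing factor $a$, let $J$ be the set of labels at which $a$ was the uniformly chosen entry in step 3. Each label lies in $J$ independently with probability $1/D$. Given $J$, the function $f_a$ is uniform, and its restriction to $J$ is independent of its other values and of the other functions. Averaging over this restriction kills the components indexed by sets that meet $J$. By the Cauchy--Schwarz inequality, the square of the change is at most
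\[
\sum_S(1-1/D)^{|S|}(\gamma|S|)^2\|\psi_u^{=S}\|_2^2\le D^2\gamma^2.
\]
Summing over the $D$ replacements proves the claim.

\emph{The second term.} For fixed $u$, $y$ and $\nu$, the columns $(f_1(\sigma),\dots,f_D(\sigma))$ are independent, and their entries are uniform. Suppose that we replace the law of column $\sigma$ by another law with uniform entries. Write $\tilde\psi_u(f_a)=\mu_a+\xi_a$, where $\mu_a$ is the average over coordinate $\sigma$. Taylor's formula on $[0,1]^D$ gives
\[
\Big|\prod_a(\mu_a+\xi_a)-\prod_a\mu_a-\sum_a\xi_a\prod_{b\ne a}\mu_b\Big|\le\sum_{a<b}|\xi_a\xi_b|.
\]
The term $\prod_a\mu_a$ does not depend on column $\sigma$. Under both laws the linear terms have mean zero, and $\E\xi_a^2=\Inf_\sigma(\tilde\psi_u)$. So the expected product changes by at most $D^2\Inf_\sigma(\tilde\psi_u)$. Consequently, changing row $\beta$ of $\nu$ changes $\tilde F_y(\nu)$ by at most $D^2I_y(\beta)$, where
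\[
I_y(\beta)=\E_{u\sim y}\sum_{\sigma:\ \pi_{uy}(\sigma)=\beta}\Inf_\sigma(\tilde\psi_u).
\]
The rows of $\nu$ are independent, so the Efron--Stein inequality gives $\operatorname{Var}\tilde F_y\le D^4\sum_\beta I_y(\beta)^2$.

Now label each $u$ by $\sigma$ with probability $\gamma\Inf_\sigma(\tilde\psi_u)$, and each $y$ by $\beta$ with probability $\gamma I_y(\beta)$, independently. Assign any remaining probability arbitrarily. In expectation this satisfies at least a fraction $\gamma^2\E_y\sum_\beta I_y(\beta)^2$ of the edges. That fraction is at most $\gamma^4$, so $\E_y\operatorname{Var}\tilde F_y\le D^4\gamma^2$. Together with the smoothing bound, this gives $\E_{y,\nu}|F_y(\nu)-m_y|\le3D^2\gamma$. The second term of~\eqref{eq:accept} is thus at most $3D^3\gamma=\eta$.
\end{proof}

\paragraph{Passing to few matchings.}
Let $W=W_0\times[M]$ with $M=ND^4/\eta^2$. Lift each tuple to $W$ by giving its elements independent uniform second coordinates. Completeness is preserved. For $O\subseteq W$, apply Lemma~\ref{lem:test} to the function that records the fraction of the copies of each element that lie in $O$. In the unsatisfiable case, a lifted tuple then lies inside $O$ with probability at least $(|O|/|W|)^{D^4}-\eta$.

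Put $H=1/\eta^2$, and sample $H|W|$ independent lifted tuples. By Hoeffding's inequality and a union bound, the following holds except with probability $2^{|W|}e^{-2|W|}$. For every $O$, the fraction of samples inside $O$ is at least its expectation minus $\eta$.

Delete a sample if it repeats an element, or if one of its elements lies in more than $2D^2H$ other samples. The first event has probability at most $D^4/M\le\eta^2$. The number of other samples containing a given element is binomial with mean at most $D^2H$. So, by Chebyshev's inequality, the second event has probability at most $D^2/(D^2H)=\eta^2$. By Markov's inequality, at most an $\eta$ fraction of the samples is deleted, except with probability $2\eta$. The two exceptional probabilities sum to less than $1/3$.

Each remaining sample meets at most $2D^4H$ others. Greedy coloring splits the samples into $Q=3D^4H=2^{O(\tau)}$ matchings. Part (a) of Lemma~\ref{lem:pcp} holds by completeness.

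For part (b), let $|O|\ge\alpha_t|W|$ with $t<D$. Since $\alpha_t^{D^4}\ge\sqrt\eta\ge6\eta$, the number of remaining samples inside $O$ is at least
\[
(\alpha_t^{D^4}-3\eta)H|W|\ge\tfrac12\alpha_t^{D^4}H|W|.
\]
Some matching contains at least $\alpha_t^{D^4}|W|/(6D^4)$ of them. This is at least $\alpha_t^{2D^4}|W|=\alpha_{t+1}|W|$, because $\alpha_t\le1/2$ and $6D^4\le2^{D^4}$.

Finally, $\log(1/\delta)=O(\tau)$. So $|W|$ and the running time are at most $N^{O(\tau)}2^{2^{O(\tau)}}$, which completes the proof of Lemma~\ref{lem:pcp}. \qed

\end{document}
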